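# Minimax Uniform Estimation of Conditional Covariances and Portfolio Risks in Nonparametric Multivariate VARCH-Models

Claude

*Autonomous unpublished manuscript*

**Abstract:**
This paper determines how accurately the conditional standard deviations of all portfolios can be estimated, uniformly in the state, in a nonparametric VARCH(q,m)-model of fixed dimension $d=qm$. Suppose that the log-volatilities have Hölder smoothness $s$ on a cube which the observed states fill evenly, and that the standardized innovations have a bounded $p$-th moment, $2<p\le4$. One estimator, which uses only an upper bound for $s$, then recovers the standard deviation $\sigma$ of every normalized portfolio on that cube with an error of order
$$\Big(\frac{\sigma^2\log T}{T}\Big)^{s/(2s+d)}+\Big(\frac{\log T}{T}\Big)^{s/d}+\sigma T^{2/p-1}.$$
The correlation matrix may be singular, and neither mixing nor an innovation density is assumed. For $m\ge2$ and the cube $[1,2)^d$, a matching lower bound holds at every level of $\sigma$ between $(\log T/T)^{s/d}$ and one. On an evenly filled cube, continuity and finite variances suffice for almost sure uniform consistency.

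JEL Classification Numbers: C14, C32.
Keywords: VARCH-model, uniform consistency, minimax rate, singular covariance, heavy tails.

**Contents**

1. Introduction
2. The nonparametric VARCH(q,m)-model: 2.1 Basic assumptions; 2.2 Occupation of the state space; 2.3 Examples
3. Consistency results: 3.1 The estimator; 3.2 Uniform Consistency; 3.3 The Rate of Convergence
4. Lower Bounds

# Chapter 1. Introduction

Cron (1995) proved that a truncated kernel estimator converges uniformly to the conditional variances and covariances of a nonparametric multivariate ARCH process. His motivation was the evaluation of portfolio risk. The present paper finds the best possible rate for that task and constructs an estimator which attains it.

The model is
$$\eta_i(t)=\epsilon_i(t)\,h_i^{1/2}(x(t)),\qquad i=1,\dots,m,\tag{1.1}$$
with state $x(t)=(\eta_1(t-1),\dots,\eta_1(t-q),\eta_2(t-1),\dots,\eta_m(t-q))'\in\mathbb R^d$, $d=qm$. The $h_i$ are positive. The vectors $\epsilon(t)$ are i.i.d. with mean zero, unit variances and correlation matrix $R$. This covers both Cron's main model, in which $h_i$ depends on the squared coordinates, and his asymmetric model. It is a nonparametric version of the constant correlation model of Bollerslev (1990). The data are $x(1),\eta(1),\dots,\eta(T)$.

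Put $\theta_i=\frac12\log h_i$ and $D(a)=\operatorname{diag}(e^{a_1},\dots,e^{a_m})$. The conditional covariance matrix and the risk of a portfolio $w$ with $|w|=1$ are
$$M(x)=D(\theta(x))\,R\,D(\theta(x)),\qquad \sigma(x,w)=\sqrt{w'M(x)w}.$$
Throughout, $\ell=(\log T)/T$.

With four moments and twice continuously differentiable $h_i$, Cron's Theorem 2 gives at best the rate $T^{-1/(d+2)}$ for the entries of $M$. Sharper uniform rates under mixing conditions are due to Masry and Tjøstheim (1995) and Hansen (2008). Chen and Christensen (2015) reach the rate $\ell^{s/(2s+d)}$ of Stone (1982) for $\beta$-mixing regressors and errors with $2+d/s$ moments. For the products $\eta_i\eta_j$ this means $4+2d/s$ moments of $\epsilon$. Härdle, Tsybakov and Yang (1998) and Yin et al. (2010) give pointwise theory for covariance matrices. Deng, Shen and Chan (2026) obtain nearly minimax mean square rates for univariate nonparametric GARCH with sub-Gaussian innovations.

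A bound $r$ on the error in $M$ bounds the error in $\sigma$ only by $\min(r/\sigma,\sqrt r)$. This guarantee deteriorates as a portfolio becomes better hedged. We show that the attainable accuracy improves instead. Put
$$\psi_T(\sigma)=(\sigma^2\ell)^{s/(2s+d)}+\ell^{s/d}+\sigma T^{2/p-1}.\tag{1.2}$$
The following results concern a cube which the states fill evenly, in the sense of (2.1) below.

* If $\theta$ is continuous, our estimator of $M$ is almost surely uniformly consistent. No moment beyond the second is needed (Theorem 1).
* If $\theta$ has smoothness $s$ and the standardized innovations have a bounded $p$-th moment, $2<p\le4$, its error in $\sigma(x,w)$ is $O_P(\psi_T(\sigma(x,w)))$. This holds simultaneously for all $x$ and $w$, and uniformly over all $R$, singular or not (Theorem 2).
* For $m\ge2$ and the cube $[1,2)^d$, no estimator has a better worst-case rate at any risk level between $\ell^{s/d}$ and one (Theorem 3). In this setting the minimax rate for $M$ itself is $\ell^{s/(2s+d)}+T^{2/p-1}$. Stone's rate is therefore attainable exactly when $p\ge2+2s/(s+d)$, a threshold which is always below four.

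Corollary 1 applies these results in Cron's setting. For $s=2$ and $p=4$ the guarantees compare as follows.

| | error in $M$ | error in $\sigma$ when $\sigma=0$ |
|---|---|---|
| Cron's Theorem 2 | $T^{-1/(d+2)}$ | $T^{-1/(2d+4)}$ |
| Stone's rate for each entry | $\ell^{2/(d+4)}$ | $\ell^{1/(d+4)}$ |
| Theorem 2 below | $\ell^{2/(d+4)}$ | $\ell^{2/d}$ |

Example 2 shows that Cron's estimator cannot attain (1.2). We choose instead the smoothest function whose residuals have nearly the same truncated second moments in all windows. This estimator is designed to settle the rate, and we do not claim that it can be computed efficiently.

Several ideas are borrowed. Selecting the smoothest fit under multiscale constraints, and analysing it by interpolation, goes back to Nemirovski (1985); see also Grasmair, Li and Munk (2018). Chen, Cheng and Peng (2009) handle heavy tails by estimating a volatility function up to a factor and then rescaling it. Slow rates caused by an infinite fourth moment are known for parametric ARCH from Hall and Yao (2003). Rates which depend on the size of the target occur for densities in Patschkowski and Rohde (2016).

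The closest work on nearly singular covariance functions known to us is Reiß and Winkelmann (2023). They quantify the bias which local averaging causes in small eigenvalues and derive optimal rank tests for high-frequency data. To our knowledge, the rate (1.2) and its lower bound are new.

Chapter 2 states the assumptions and shows when a cube is filled evenly. Chapter 3 defines and analyses the estimator. Chapter 4 proves the lower bounds.

# Chapter 2. The nonparametric VARCH(q,m)-model

## 2.1 Basic assumptions

We write $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$ for the Euclidean, maximum and operator norms. Unnumbered constants $c,C$ may change from line to line. Labels (A.·) and (K.·) refer to Cron (1995).

Fix a half-open cube $\mathcal X\subset\mathbb R^d$ and an integer $k\ge1$. For $\gamma\in\{1,\frac12,\frac14,\dots\}$, divide $\mathcal X$ into $\gamma^{-d}$ equal half-open cubes. We call these the *cells of side $\gamma$* and write $|Q|=\gamma^d$ for such a cell $Q$. For $g:\mathcal X\to\mathbb R^m$ put
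$$\omega(g,\gamma)=\max_{Q\text{ of side }\gamma}\ \min_{\deg\pi<k}\ \sup_{x\in Q}|g(x)-\pi(x)|_\infty ,$$
where $\pi$ ranges over $\mathbb R^m$-valued polynomials. Let $R^+$ be the Moore–Penrose inverse of $R$ and let $\chi(t)=\epsilon(t)'R^+\epsilon(t)$. Note that $\epsilon(t)$ lies in the range of $R$ almost surely and that $E\chi\le m$.

The first two assumptions are always in force.

**(B.1)** *The $\epsilon(t)$ are identically distributed with mean zero and unit variances. They are adapted to a filtration $(\mathcal F_t)$ such that $\epsilon(t)$ is independent of $\mathcal F_{t-1}$ and $x(t)$ is $\mathcal F_{t-1}$-measurable.*

**(B.2)** *$\theta$ is continuous on the closure of $\mathcal X$.*

The next two are used for rates.

**(B.3)** *For some $0<s\le k$ and $L\ge1$, we have $\sup_{\mathcal X}|\theta|_\infty\le L$ and $\omega(\theta,\gamma)\le L\gamma^s$ for all $\gamma$.*

**(B.4)** *For some $2<p\le4$, we have $E\chi^{p/2}\le\Lambda$.*

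By Taylor's formula, (B.3) holds with some $L$ if the $h_i$ are positive and $s$-Hölder on the closure of $\mathcal X$. Every innovation law with $E|\epsilon|^p<\infty$ satisfies (B.4) with some $\Lambda$.

Let $n(Q)=\#\{1\le t\le T:x(t)\in Q\}$. For $0<\delta\le1$, even filling of $\mathcal X$ is the observable event
$$E_T(\delta)=\{n(Q)\ge\delta T|Q|\ \text{ for every cell with }\ \delta T|Q|\ge\log T\}.\tag{2.1}$$
It takes the place of Cron's restriction to the set where the state density is at least $\delta$. The event grows as $\delta$ decreases. By additivity it suffices to check the finest cells in (2.1), of which there are at most $T$.

We shall use Doob's optional skipping property.

**(OS)** *The innovations $\epsilon(t_1),\epsilon(t_2),\dots$ at the successive times when $x(t)$ lies in a fixed cell are i.i.d. with the law of $\epsilon(1)$.*

If there are only finitely many such times, the sequence is continued by independent copies. The property follows by induction, because $\{t_n=t\}\in\mathcal F_{t-1}$.

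## 2.2 Occupation of the state space

Let $\phi(a)=a|a|$. Cron's stability condition is the following.

**(B.5)** *There are $\alpha(i,l)\ge0$ with $|h_i(y)-h_i(z)|\le\sum_l\alpha(i,l)|\phi(y_l)-\phi(z_l)|$ on $\mathbb R^d$, and the companion matrix $A$ has spectral radius below one.*

Here the row of $A$ belonging to the coordinate $\eta_i(t-1)$ is $(\alpha(i,l))_{l\le d}$. For $j\ge2$, the row belonging to $\eta_i(t-j)$ is the unit vector selecting $\eta_i(t-j+1)$. Since $|a^2-b^2|\le|\phi(a)-\phi(b)|$, either of (A.3) and (A.3\*), together with (A.4), implies (B.5).

**Lemma 1**
*Assume (B.5). Let $\{x(t)\}_{t\in\mathbb Z}$ be a strictly stationary, square-integrable solution with a continuous density $f$ which is positive on the closure of $\mathcal X$. Then the solution is ergodic, and $P(E_T(\delta)^c)=O(T^{-2})$ for some $\delta>0$.*

**Proof:**
We use geometric moment contraction, as in Wu and Shao (2004). Let $X_j^y$ be the state after $j$ steps from $y$, with the same innovations for all $y$. Since $\phi(\eta_i)=\phi(\epsilon_i)h_i$ and $E|\phi(\epsilon_i)|=1$, the vector $V_j$ with entries $E|\phi(X^y_{j,l})-\phi(X^z_{j,l})|$ satisfies $V_j\le AV_{j-1}$ componentwise. As $(a-b)^2\le2|\phi(a)-\phi(b)|$, there is $\rho\in(0,1)$ with
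$$E|X_j^y-X_j^z|^2\le C\rho^j(|y|^2+|z|^2).\tag{2.2}$$
Hence $x(t)$ is the $L^2$-limit of solutions started at zero in the remote past. It is thus a fixed function of the past innovations, and the process is ergodic.

Let $Q$ be a finest cell in (2.1), and let $Q^\circ$ be the concentric cube of half its side. Let $Y$ have density $f$ and be independent of the innovations. By (2.2), for $y\in\mathcal X$ the distance $|X_j^y-X_j^Y|$ exceeds $\rho^{j/4}$ with probability at most $C\rho^{j/2}$. The vector $X_j^Y$ has the locally bounded density $f$. Therefore
$$\sup_{y\in\mathcal X}P(X_j^y\in Q^\circ)\le C(|Q|+\rho^{j/4}).\tag{2.3}$$

Put $J=\lceil7\log T/\log(1/\rho)\rceil$ and form $\lfloor T/(2J)\rfloor$ consecutive time blocks of length $2J$. Define $\tilde x(t)$ by restarting the recursion from an independent copy of $Y$ at the beginning of each block, keeping the innovations. The blocks of $\tilde x$ are i.i.d. By (2.2), outside an event of probability $O(T^5\rho^J)=O(T^{-2})$, we have $|\tilde x(t)-x(t)|\le T^{-2}$ in the second half of every block. For large $T$, a visit of $\tilde x$ to $Q^\circ$ at such a time is then a visit of $x$ to $Q$.

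Let $N$ count these visits in one block. Then $EN\ge cJ|Q|$. For large $T$ we have $J|Q|\le1$, so (2.3) and the Markov property give $EN^2\le C\,EN$. Thus
$$P(N\ge1)\ge (EN)^2/EN^2\ge cJ|Q|.$$
The number of blocks with $N\ge1$ is therefore binomial with mean at least $c'T|Q|$, where $c'$ does not depend on $\delta$. Take $\delta\le c'/32$. By Chernoff's bound, this number is below $\delta T|Q|$ with probability at most $\exp(-c'T|Q|/8)\le T^{-4}$. A union bound over the finest cells completes the proof. ■

If the innovations have a positive density, no stability condition is needed.

**Lemma 2**
*Let the $h_i$ be continuous and positive on $\mathbb R^d$, and let $\epsilon(t)$ have a density which is bounded away from zero on compact sets. For every strictly stationary solution there is almost surely a $\delta>0$ such that $E_T(\delta)$ holds for all large $T$.*

**Proof:**
Fix $b\in\mathbb N$. Multiplying $q$ transition densities gives
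$$P(x(t+q)\in Q\mid\mathcal F_{t-1})\ge c_b|Q|\,1\{|x(t)|\le b\}$$
for every cell, with $c_b>0$. Summing over the times $t\le T-q$ in one residue class modulo $q$, we obtain
$$E\exp\sum_t\Big(\tfrac12c_b|Q|\,1\{|x(t)|\le b\}-1\{x(t+q)\in Q\}\Big)\le1 .$$
There are at most $2T$ cells with $|Q|\ge1/T$. By Markov's inequality and the Borel–Cantelli lemma, almost surely all of them satisfy, for large $T$,
$$n(Q)\ge\tfrac12c_b|Q|\,\#\{t\le T-q:|x(t)|\le b\}-4q\log T .$$
By Birkhoff's theorem, almost surely the event $|x(t)|\le b$ has positive limiting frequency for some $b$. The assertion follows for small $\delta$. ■

## 2.3 Examples

**Example 1: two nearly collinear assets.**
Let $m\ge2$, $\mathcal X=[1,2)^d$, $0\le\tau\le\frac12$ and $\kappa=\sqrt{1-\tau^2}$. With independent standard normal $Z_i(t)$, put
$$\epsilon_2=\kappa Z_1+\tau Z_2,\quad h_2(x)=\frac{1+x_q^2}{100},\qquad \epsilon_i=Z_i,\quad h_i=1\quad(i\ne2).$$
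Here $x_q(t)=\eta_1(t-q)$, so $A$ is nilpotent. In the stationary solution,
$$\eta_2(t)=V(t)\epsilon_2(t),\qquad V(t)=(1+Z_1^2(t-q))^{1/2}/10 .$$
The variable $V(t)$ is independent of $Z(t)$ and has a positive continuous density on $(\frac1{10},\infty)$. If $Z_1(t)\in[1,2)$ and $|Z_2(t)|\le1$, then $\epsilon_2(t)\in[\frac13,\frac52]$. Moreover, $\eta(t-1),\dots,\eta(t-q)$ are independent. Hence $P(x(t)\in Q)\ge c|Q|$ for all cells, with $c$ independent of $\tau$.

States whose times lie in one residue class modulo $2q$ are i.i.d. The Chernoff bound in Lemma 1 therefore gives a $\delta_0>0$ with $P(E_T(\delta_0))\to1$ uniformly in $\tau$. This includes $\tau=0$, where $R$ is singular.

**Example 2: the kernel estimator and a riskless portfolio.**
Take $\tau=0$, let $x$ be the centre of $\mathcal X$, and let $w$ be proportional to $(-h_2^{1/2}(x),1,0,\dots,0)'$. Then $\sigma(x,w)=0$ and
$$w'\eta(t)=c\,\{h_2^{1/2}(x(t))-h_2^{1/2}(x)\}Z_1(t).$$
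Consider Cron's estimator of $w'M(x)w$, with kernel $K$ and bandwidth $\gamma_T\asymp T^{-\mu}$, $0<\mu<1/(2d)$. It is a weighted sum of the $(w'\eta(t))^2$ with nonnegative weights, divided by $\sum_tK((x-x(t))/\gamma_T)$. The state density is bounded near $x$, so this denominator is $O_P(T\gamma_T^d)$ by (K.1) and (K.2).

The kernel is bounded below on some closed cube which does not meet $\{u_q=0\}$. Hence there is a cell $Q_T$ with $|Q_T|\ge c\gamma_T^d$, each visit to which adds at least $c\gamma_T^2Z_1^2(t)$ to the numerator. By Example 1 and (OS), the numerator exceeds $cT\gamma_T^{d+2}$ with probability tending to one. The resulting estimate of $\sigma(x,w)$ is thus at least of order $\gamma_T\gg T^{-1/(2d)}$ in probability. Theorem 2 gives the error $O_P(\ell^{k/d})$ in the same model.

# Chapter 3. Consistency results

Up to and including Theorem 2 we use only $\eta(t)=D(\theta(x(t)))\epsilon(t)$ and the stated assumptions. Thus $x(t)$ may be any predictable $\mathbb R^d$-valued covariate.

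## 3.1 The estimator

For a candidate $g:\mathcal X\to\mathbb R^m$, define the residuals $e_g(t)=D(-g(x(t)))\eta(t)$. Call a cell *active* if $|Q|\ge1/T$ and $n(Q)\ge1$. For an active cell and a positive semidefinite matrix $S$, put
$$F_Q(S,g)=\frac1{n(Q)}\sum_{t\le T:\,x(t)\in Q}\min\{1,e_g(t)'Se_g(t)\},\qquad \nu_Q=m\sqrt{\frac{\log T}{n(Q)}} .$$
Call $g$ *admissible* if $\sup_{\mathcal X}|g|_\infty\le\log T$ and
$$|F_Q(S,g)-F_{Q'}(S,g)|\le17(\nu_Q+\nu_{Q'})\tag{3.1}$$
for all active $Q,Q'$ and all $S\succeq0$ with $\|S\|\le T^{2k+4}$.

Let $\Gamma$ be the set of dyadic sides in $[T^{-1/d},T^{-1/(2k+2d)}]$. Find the largest integer $j\in[0,k\log T]$ for which some admissible polynomial $g$, of any degree and with rational coefficients, satisfies
$$\omega(g,\gamma)\le\gamma^{j/\log T}\qquad\text{for all }\gamma\in\Gamma .$$
Let $\hat\theta$ be the first such polynomial in a fixed enumeration. If no $j$ qualifies, put $\hat\theta=0$. Rational polynomials serve only to make the choice measurable. Finally, put
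$$\hat R=\frac1{n(\mathcal X)}\sum_{t\le T:\,x(t)\in\mathcal X}e_{\hat\theta}(t)e_{\hat\theta}(t)',\qquad \hat M(x)=D(\hat\theta(x))\,\hat R\,D(\hat\theta(x)),\tag{3.2}$$
with $\hat R=0$ if $n(\mathcal X)=0$, and $\hat\sigma(x,w)=(w'\hat M(x)w)^{1/2}$.

Only $\mathcal X$ and $k$ have to be chosen. Adding a constant vector to $\hat\theta$ does not change $\hat M$. We therefore need to control only the oscillation of
$$u=\theta-\hat\theta .$$

## 3.2 Uniform Consistency

Put $F(S)=E\min\{1,\epsilon'S\epsilon\}$. Let $\Omega_T$ be the event that $|F_Q(S,\theta)-F(S)|\le16\nu_Q$ for all active $Q$ and all $S\succeq0$. We take $T\ge3$.

**Lemma 3**
*(i) $P(\Omega_T^c)\le16T^{-2}$.*

*(ii) Suppose that $\sup_{\mathcal X}|\theta|_\infty<\log T$, and that $\omega(\theta,\gamma)\le\frac12\gamma^a$ on $\Gamma$ for some $a\in[0,k]$. Then on $\Omega_T$ the function $\hat\theta$ is admissible and $\omega(u,\gamma)\le4\gamma^a$ on $\Gamma$.*

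**Proof:**
(i) The sets $\{y:y'Sy>b\}$ are preimages of half-spaces under $y\mapsto yy'$. Their Vapnik–Chervonenkis dimension is $V\le m(m+1)/2+1\le2m^2$. For $n$ i.i.d. observations, the largest deviation of empirical from true probabilities over such a class exceeds $r$ with probability at most $8(n+1)^Ve^{-nr^2/32}$ (Devroye, Györfi and Lugosi 1996, Theorem 12.5, combined with Sauer's lemma). Since $\min\{1,z\}=\int_0^11\{z>b\}\,db$, the same bound holds for our truncated moments.

By (OS), we may apply it with $r=16m\sqrt{(\log T)/n}$ to each of at most $2T$ cells and each $n\le T$. The total probability is at most $16T^{2+2V-8m^2}\le16T^{-2}$.

(ii) On $\Omega_T$, the function $\theta$ satisfies (3.1) with 16 in place of 17. For the given sample, $F_Q(S,g)$ is continuous in $g$ with respect to the supremum norm, uniformly over bounded $S$. By Weierstrass' theorem some rational polynomial therefore qualifies for $j=\lfloor a\log T\rfloor$. Hence $\hat\theta$ is admissible and $\omega(\hat\theta,\gamma)\le\gamma^{a-1/\log T}\le e\gamma^a$ on $\Gamma$. Now use the subadditivity of $\omega$. ■

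The following norms measure how strongly a rescaling of the assets affects portfolios whose risk is at least $v$. For $0<v\le1$ and $a\in\mathbb R^m$, put
$$R_v=R+v^2I,\qquad [a]=\operatorname{diag}(a),\qquad \|a\|_v=\|R_v^{-1/2}[a]R_v^{1/2}\| .$$
We have $v^2I\preceq R_v\preceq(m+1)I$. If $v'/2\le v\le v'$, then also $\frac14R_{v'}\preceq R_v\preceq R_{v'}$. Consequently
$$\|a\|_v\le\frac{\sqrt{m+1}}{v}\,|a|_\infty,\qquad \|a\|_v\le2\|a\|_{v'}\quad(v'/2\le v\le v').\tag{3.3}$$
The next lemma shows that, to first order, every rescaling is visible in the covariance matrix. Its constant depends on neither $R$ nor $v$.

**Lemma 4**
*Let $N=R_v^{-1/2}([a]R+R[a])R_v^{-1/2}$. Then $\|a\|_v\le3\sqrt m\,\|N\|$.*

**Proof:**
The $i$-th diagonal entry of $R_v^{1/2}NR_v^{1/2}$ is $2a_i$, and that of $R_v$ is at most 2. Hence $|a|_\infty\le\|N\|$. For $U=R_v^{-1/2}[a]R_v^{1/2}$ we have
$$U+U'=N+2v^2R_v^{-1/2}[a]R_v^{-1/2},$$
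so $\|U+U'\|\le3\|N\|$. Since $U$ is similar to $[a]$, we have $\operatorname{tr}U^2=|a|^2\ge0$. Therefore
$$2\|U\|^2\le2\operatorname{tr}(UU')\le\operatorname{tr}\big((U+U')^2\big)\le9m\|N\|^2 .\qquad■$$

Truncation at a fixed level preserves this visibility. Put $c_0=1/(9\sqrt m)$ and choose $B\ge2$ with
$$E\big[\chi\,1\{3\chi>B\}\big]\le\frac1{120\sqrt m}.\tag{3.4}$$
This is always possible, and under (B.4) $B$ depends only on $m,p,\Lambda$. Define
$$\mathcal S_v=\{B^{-1}R_v^{-1/2}S_0R_v^{-1/2}:I\preceq S_0\preceq2I\},\qquad S^a=D(a)SD(a).$$
Let $P_i$ be the symmetric matrix with $y'P_iy=y_i^2/B$.

**Lemma 5**
*Let $\|a\|_v\le c_0$ and $c_1=1/(48\sqrt m\,B)$.*

*(i) For all $S\in\mathcal S_v$ and $y\in\mathbb R^m$, $\ |\min\{1,y'S^ay\}-\min\{1,y'Sy\}|\le8\|a\|_v$.*

*(ii) For some $S\in\mathcal S_v$, $\ |F(S^a)-F(S)|\ge c_1\|a\|_v$.*

*(iii) For every real $b\ge0$, $\ F(e^{2b}P_i)-F(P_i)\ge\min\{b,\frac12\}/B$.*

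**Proof:**
Put $U=R_v^{-1/2}(D(a)-I)R_v^{1/2}$. The exponential series gives
$$\tfrac12\|a\|_v\le\|U\|\le\tfrac32\|a\|_v\le1/(6\sqrt m).\tag{3.5}$$
With $z=R_v^{-1/2}y$, let
$$Y_0=By'Sy=z'S_0z,\qquad Y_1=By'S^ay=z'(I+U)'S_0(I+U)z .$$
Then
$$|Y_1-Y_0|\le5\|U\|\,|z|^2\le8\|a\|_vY_0,\qquad \max\{Y_0,Y_1\}\le3|z|^2 .\tag{3.6}$$
Multiplying a nonnegative number by a factor in $[1-r,1+r]$, $r\le1$, changes its minimum with 1 by at most $r$. This proves (i).

For (ii) take $y=\epsilon$. Then $|z|^2\le\chi$ and $\Sigma=Ezz'\preceq I$. We have $E(Y_1-Y_0)=\operatorname{tr}(S_0G)$, where $G=U\Sigma+\Sigma U'+U\Sigma U'$. Lemma 4, applied to the vector $(e^{a_i}-1)_{i\le m}$, yields
$$\|G\|\ge\frac{\|U\|}{3\sqrt m}-\|U\|^2\ge\frac{\|U\|}{6\sqrt m}.$$
Choose a unit vector $b$ with $|b'Gb|=\|G\|$. For one of $S_0=I$ and $S_0=I+bb'$ we get $|E(Y_1-Y_0)|\ge\|U\|/(12\sqrt m)$. By (3.6) and (3.4),
$$E\big|(Y_1-B)_+-(Y_0-B)_+\big|\le5\|U\|\,E\big[\chi1\{3\chi>B\}\big]\le\frac{\|U\|}{24\sqrt m}.$$
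Since $\min\{B,Y\}=Y-(Y-B)_+$, it follows that $B|F(S^a)-F(S)|\ge\|U\|/(24\sqrt m)$. Now use (3.5).

For (iii), monotonicity allows us to assume $b\le\frac12$. As $\epsilon_i^2\le\chi$, no truncation occurs on $\{3\chi\le B\}$. The difference is therefore at least $(e^{2b}-1)E[\epsilon_i^21\{3\chi\le B\}]/B\ge b/B$. ■

Put $\Delta(v)=\sup_{x,y\in\mathcal X}\|u(x)-u(y)\|_v$.

**Lemma 6**
*Suppose that $\Omega_T$ and $E_T(\delta)$ occur, that $\hat\theta$ is admissible, and that $\sup_{\mathcal X}|\theta|_\infty\le\log T$. For $T^{-k}\le v\le1$ and $\gamma\in\Gamma$, put*
$$H=\frac{\omega(u,\gamma)}v+\sqrt{\frac{\ell}{\gamma^d}} .$$
*There is a constant $C$, depending only on $m,d,k,\delta,B$, such that:*

*(i) if $\Delta(v)\le c_0$, then $\Delta(v)\le CH$;*

*(ii) if $v=1$, then $\min\{1,\Delta(1)\}\le CH$.*

**Proof:**
All norms on the polynomials of degree below $k$, taken modulo constants, are equivalent. So there is $C_0=C_0(k,d)$ with the following property. The oscillation of such a polynomial on a subcube of relative side $\beta$ is at most $C_0\beta$ times its oscillation on the whole cube. Testing against linear functionals extends this to vector-valued polynomials and any norm. Fix a dyadic $\beta\le1$ with $C_0\beta\le c_1/32$, and let $Q_x$ be the cell of side $\beta\gamma$ containing $x$.

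If $\delta T(\beta\gamma)^d<\log T$, then $H\ge(\delta\beta^d)^{1/2}$ and both claims are trivial. Otherwise $E_T(\delta)$ shows that every $Q_x$ is active, with $\nu_{Q_x}\le CH$. Approximating $u$ by a polynomial on the cell of side $\gamma$ containing $x$, and using (3.3), we obtain
$$\sup_{z\in Q_x}\|u(z)-u(x)\|_v\le C_0\beta\,\Delta(v)+CH .\tag{3.7}$$

(i) Fix $x,y\in\mathcal X$ and put $a=u(x)-u(y)$. Take $S$ from Lemma 5(ii) and let $\tilde S=S^{-u(y)}$. Since $|u|_\infty\le2\log T$, we have $\|\tilde S\|\le T^4v^{-2}\le T^{2k+4}$. The residuals are $e_{\hat\theta}(t)=D(u(x(t)))\epsilon(t)$, so
$$e_{\hat\theta}(t)'\tilde Se_{\hat\theta}(t)=\big(D(a)\epsilon(t)\big)'\,S^{\,u(x(t))-u(x)}\,\big(D(a)\epsilon(t)\big)=\epsilon(t)'S^{\,u(x(t))-u(y)}\epsilon(t).$$
Apply Lemma 5(i) to the middle expression when $x(t)\in Q_x$, and to the last one when $x(t)\in Q_y$. By (3.7), both
$$|F_{Q_x}(\tilde S,\hat\theta)-F_{Q_x}(S^a,\theta)|\quad\text{and}\quad|F_{Q_y}(\tilde S,\hat\theta)-F_{Q_y}(S,\theta)|$$
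are at most $8C_0\beta\Delta(v)+CH$. Together with (3.1) and $\Omega_T$, this gives
$$c_1\|a\|_v\le|F(S^a)-F(S)|\le16C_0\beta\Delta(v)+CH\le\tfrac12c_1\Delta(v)+CH .$$
Take the supremum over $x$ and $y$.

(ii) Let $\Delta_i$ be the oscillation of $u_i$ on $\mathcal X$. As in (3.7), its oscillation on each $Q_x$ is at most $\Delta_i/8+CH$. For $x,y\in\mathcal X$ put $b_0=\sup_{Q_y}u_i$ and
$$b=\inf_{Q_x}u_i-b_0\ \ge\ u_i(x)-u_i(y)-\Delta_i/4-CH .$$
Let $\tilde S=e^{-2b_0}P_i$, so that $\|\tilde S\|\le T^4$. By monotonicity,
$$F_{Q_x}(\tilde S,\hat\theta)\ge F_{Q_x}(e^{2b}P_i,\theta),\qquad F_{Q_y}(\tilde S,\hat\theta)\le F_{Q_y}(P_i,\theta).$$
If $b\ge0$, then (3.1), $\Omega_T$ and Lemma 5(iii) give $\min\{b,\frac12\}\le CH$. For $b<0$ this inequality is trivial. Taking the supremum over $x,y$ yields $\min\{1,\Delta_i\}\le CH$. Finally, $\Delta(1)\le\sqrt{m+1}\,\max_i\Delta_i$ by (3.3). ■

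Untruncated second moments enter only through one global average. Let $\xi(t)=(R^+)^{1/2}\epsilon(t)$, so that $\epsilon=R^{1/2}\xi$ and $|\xi|^2=\chi$. Put
$$W_T=\Big\|\frac1{n(\mathcal X)}\sum_{t\le T:\,x(t)\in\mathcal X}\big(\xi(t)\xi(t)'-E\xi\xi'\big)\Big\| .$$

**Lemma 7**
*Suppose that $n(\mathcal X)\ge1$, $\sup_{\mathcal X}|\theta|_\infty\le L$ and $\Delta(v)\le c_0$. Then for all $x\in\mathcal X$ and $|w|=1$, with $\sigma=\sigma(x,w)$,*
$$|\hat\sigma(x,w)-\sigma|\le\sigma W_T+2\sqrt{m(1+W_T)}\,(\sigma+e^Lv)\,\Delta(v).$$

**Proof:**
Put $b=D(\theta(x))w$, so that $\sigma^2=b'Rb$ and $|R_v^{1/2}b|\le\sigma+e^Lv$. By (3.2), $\hat\sigma(x,w)$ is the root mean square, over the visits to $\mathcal X$, of $b'D(u(x(t))-u(x))\epsilon(t)$. By (3.5), each term differs from $b'\epsilon(t)$ by at most $\frac32|R_v^{1/2}b|\,\Delta(v)\,\chi(t)^{1/2}$.

The mean of the $\chi(t)$ is at most $m(1+W_T)$. The mean of the $(b'\epsilon(t))^2$ lies within $\sigma^2W_T$ of $\sigma^2$, so its square root lies within $\sigma W_T$ of $\sigma$. Minkowski's inequality completes the proof. ■

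**Theorem 1 (Uniform Consistency)**
*Under (B.1) and (B.2), for every $\delta\in(0,1]$,*
$$1_{E_T(\delta)}\ \sup_{x\in\mathcal X}\|\hat M(x)-M(x)\|\to0\qquad\text{almost surely.}$$
*Under the conditions of Lemma 1 or Lemma 2, the indicator can be omitted.*

**Proof:**
By Lemma 3(i), almost surely $\Omega_T$ holds for all large $T$. Fix $j\in\mathbb N$ and put $a=j/\log T$. On $\Gamma$ we have $e^{-j}\le\gamma^a\le e^{-j/(2k+2d)}$. Since $\theta$ is uniformly continuous, Lemma 3(ii) applies for large $T$. As $j$ is arbitrary, $\max_{\gamma\in\Gamma}\omega(u,\gamma)\to0$ almost surely.

Apply Lemma 6(ii) with the largest $\gamma\in\Gamma$, for which $\ell/\gamma^d\to0$. It gives $1_{E_T(\delta)}\Delta(1)\to0$. By (OS) and the strong law of large numbers, $1_{E_T(\delta)}W_T\to0$. Now use Lemma 7 and
$$\|\hat M(x)-M(x)\|=\sup_{|w|=1}|\hat\sigma^2(x,w)-\sigma^2(x,w)|.\tag{3.8}$$
For the last assertion, apply the first one to all rational $\delta$. ■

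## 3.3 The Rate of Convergence

**Theorem 2**
*Assume (B.1)–(B.4). There are $C$ and $T_0$, depending only on $m,d,k,s,L,p,\Lambda,\delta$, with the following property. Let $T\ge T_0$ and $1\le z\le T^{1-2/p}$. On $E_T(\delta)$, outside an event of probability at most $16T^{-2}+z^{-p/2}$,*
$$|\hat\sigma(x,w)-\sigma(x,w)|\le C\Big\{\big(\sigma^2(x,w)\,\ell\big)^{s/(2s+d)}+\ell^{s/d}+z\,\sigma(x,w)\,T^{2/p-1}\Big\}\tag{3.9}$$
*for all $x\in\mathcal X$ and $|w|=1$, and*
$$\sup_{x\in\mathcal X}\|\hat M(x)-M(x)\|\le C\big\{\ell^{s/(2s+d)}+zT^{2/p-1}\big\}.\tag{3.10}$$

**Proof:**
We work on $\Omega_T\cap E_T(\delta)$ with $T$ large.

*Step 1: smoothness of the error.* Put $a=s-(2k+2d)\log(2L)/\log T$. On $\Gamma$ we have $2L\gamma^s\le\gamma^a\le C\gamma^s$. By Lemma 3(ii), $\hat\theta$ is admissible and $\omega(u,\gamma)\le C\gamma^s$ on $\Gamma$.

*Step 2: one window size for each risk level.* Put $v_T=\ell^{s/d}\ge T^{-k}$. For $v\in[v_T,1]$, let $\gamma(v)$ be the dyadic number with
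$$(v^2\ell)^{1/(2s+d)}\le\gamma(v)<2(v^2\ell)^{1/(2s+d)} .\tag{3.11}$$
Then $\ell^{1/d}\le\gamma(v)\le2\ell^{1/(2k+d)}$, so $\gamma(v)\in\Gamma$. With this choice, both terms of $H$ in Lemma 6 are at most a constant times
$$r(v)=\frac{(v^2\ell)^{s/(2s+d)}}{v}=\Big(\frac{v_T}v\Big)^{d/(2s+d)} .$$
Hence there is $C_1$ such that $\Delta(v)\le c_0$ implies $\Delta(v)\le C_1r(v)$. Choose $C_2\ge1$ so that $C_1r(v)\le c_0/2$ for $v\ge C_2v_T$. For large $T$ we have $C_2v_T\le1$.

*Step 3: descent through the risk levels.* Lemma 6(ii) gives $\Delta(1)\le c_0/2$ for large $T$. Suppose that $\Delta(v')\le c_0/2$ and $\max\{v'/2,C_2v_T\}\le v\le v'$. Then $\Delta(v)\le c_0$ by (3.3), and Step 2 improves this to $\Delta(v)\le C_1r(v)\le c_0/2$. By induction,
$$\Delta(v)\le C_1r(v)\le c_0/2\qquad\text{for all }v\in[C_2v_T,1].\tag{3.12}$$

*Step 4: the global average.* For martingale differences $Y_t$ and $1\le b\le2$, von Bahr and Esseen (1965) show that $E|\sum_tY_t|^b\le2\sum_tE|Y_t|^b$. Apply this with $b=p/2$ to each entry of $1\{x(t)\in\mathcal X\}(\xi(t)\xi(t)'-E\xi\xi')$. By (B.4) and Markov's inequality, $n(\mathcal X)W_T\le CzT^{2/p}$ outside an event of probability at most $z^{-p/2}$. As $n(\mathcal X)\ge\delta T$, we get $W_T\le CzT^{2/p-1}\le C$.

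*Step 5: conclusion.* Given $(x,w)$, put $v=\max\{\min(\sigma,1),C_2v_T\}$. Since $\sigma\le e^L\sqrt m$, we have $\sigma\le Cv$. Lemma 7 and (3.12) give
$$|\hat\sigma-\sigma|\le\sigma W_T+Cvr(v),\qquad vr(v)\le(\sigma^2\ell)^{s/(2s+d)}+Cv_T .$$
This proves (3.9). Then (3.10) follows from (3.8). ■

To recover Cron's setting without knowing where the state density is positive, we let the data choose the cube. For $x\in\mathbb R^d$, consider the cubes $2^{-j}(n+[0,1)^d)$, with $j\ge0$ and $n\in\mathbb Z^d$, which contain $x$. Select the one for which $E_T(2^{-l})$ holds with the smallest integer $l\ge0$, taking the largest cube in case of ties. Let $\check M(x)$ and $\check\sigma(x,w)$ be the estimators computed from that cube.

Cron's theorems presuppose a joint density of the state. We assume it explicitly, because the marginal densities in (A.2) do not imply it: take $\epsilon_1=\epsilon_2$ and $h_1=h_2=1$.

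**Corollary 1**
*Let the $h_i$ be positive and satisfy (B.5). Let $\{x(t)\}$ be a strictly stationary, square-integrable solution with a continuous density $f$, and let $\mathcal C\subset\{f>0\}$ be compact. Then $\sup_{\mathcal C}\|\check M-M\|\to0$ almost surely.*

*If moreover the $h_i$ are locally $s$-Hölder with $s\le k$, and $E|\epsilon|^p<\infty$ with $2<p\le4$, then*
$$\sup_{x\in\mathcal C,\,|w|=1}\frac{|\check\sigma(x,w)-\sigma(x,w)|}{\psi_T(\sigma(x,w))}=O_P(1),\qquad \sup_{\mathcal C}\|\check M-M\|=O_P\big(\ell^{s/(2s+d)}+T^{2/p-1}\big).$$
*The hypotheses of Cron's Theorem 2 allow $s=2$ and $p=4$, with any $k\ge2$.*

**Proof:**
Cover $\mathcal C$ by finitely many of the above cubes whose closures lie in $\{f>0\}$. By Lemma 1 there is a dyadic $\delta$ such that, almost surely for large $T$, all of them satisfy $E_T(\delta)$. Every cube selected for a point of $\mathcal C$ then satisfies $E_T(\delta)$, and so contains at least $\delta T$ states.

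Choose a level $j$ at which every cube meeting $\mathcal C$ has stationary probability below $\delta$. By the ergodic theorem, these cubes and their subcubes eventually contain fewer than $\delta T$ states. The selected cubes therefore eventually belong to a fixed finite family. Apply Theorems 1 and 2 to each member of this family. ■

# Chapter 4. Lower Bounds

Let $m\ge2$, $\mathcal X=[1,2)^d$, $0<s\le k$ and $2<p\le4$. Take $\delta_0$ from Example 1. We consider risk levels $v\ge\ell^{s/d}$, since for smaller risks the estimate zero already has error at most $\ell^{s/d}$.

**Theorem 3**
*There are positive constants $L_0,\Lambda_0,c,T_0$ with the following property. For every $T\ge T_0$, every $v\in[\ell^{s/d},1]$ and every estimator $\tilde\sigma$, there is a strictly stationary process (1.1) such that:*

*(i) (B.1)–(B.4) hold with $L_0$ and $\Lambda_0$, and $v^2/8\le\lambda_{\min}(R)\le v^2/4$;*

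*(ii) with probability at least $\frac13$, the event $E_T(\delta_0)$ occurs and some $x\in\mathcal X$ and $|w|=1$ satisfy*
$$v/16\le\sigma(x,w)\le v,\qquad|\tilde\sigma(x,w)-\sigma(x,w)|\ge c\,\psi_T(v).$$

*For $s\ge1$ the process also satisfies Cron's assumptions (A.1)–(A.5).*

**Proof:**
For $v\ge\ell^{s/d}$, the second term of $\psi_T(v)$ is at most the first. It suffices to treat the first and third terms separately. Let $P_0$ be the law of the data in Example 1 with $\tau=v/2$, and let $\sigma_0$ be its risk function. All models below have the same matrix $R$ as $P_0$, and $\lambda_{\min}(R)=\tau^2/(1+\kappa)$ lies in the stated range.

*Step 1: local alternatives.* Let $\gamma=\gamma(v)$ be given by (3.11), so that $T\gamma^d\ge\log T$. Put $a=\varepsilon\gamma^s$, where $\varepsilon>0$ is a small constant. Then
$$a/\tau\le C\varepsilon,\qquad T\gamma^da^2/\tau^2\le C\varepsilon^2\log T .\tag{4.1}$$
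Write $\bar x=(|x_1|,\dots,|x_d|)'$. For a cell $Q$ of side $\gamma$ with centre $z_Q$, let $Q^\pm=\{x:\bar x\in Q\}$. These sets are disjoint. Hence the family $\mathcal Q$ of cells with $P_0(x(t)\in Q^\pm)\le2\gamma^d$ has at least $\frac12\gamma^{-d}\ge\frac12T^{d/(2k+2d)}$ members.

Fix a smooth $\varphi$ with compact support in $(-\frac12,\frac12)^d$ and $0\le\varphi\le1=\varphi(0)$. For $Q\in\mathcal Q$, model $Q$ is obtained by adding $a\varphi((\bar x-z_Q)/\gamma)$ to $\theta_2$. At side $\gamma'$, the modulus $\omega$ of this perturbation is at most
$$C\varepsilon\gamma^s\min\{1,(\gamma'/\gamma)^k\}\le C\varepsilon\gamma'^s .$$
So (B.3) holds with a fixed $L_0$. The variable $\chi$ is chi-squared, which gives (B.4).

The new $h_2$ is a smooth function of the squared coordinates, and its first derivatives change by $O(\varepsilon\gamma^{s-1})$. Since the original matrix $A$ is nilpotent, (A.1)–(A.5) hold for $s\ge1$ and small $\varepsilon$.

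Drive all models by the same $Z(t)$. The vector $\eta(t)$ in model $Q$ can differ from its value in Example 1 only if $x(t)\in Q^\pm$. Whenever $|Z_1(t)|\notin[1,2)$, the states $x(t+1),\dots,x(t+q)$ avoid $Q^\pm$, so $x(t+q+1)$ is the same in both models. Such times occur infinitely often in the past. The recursion therefore defines a stationary solution of model $Q$ as a function of current and past innovations.

Let $P_Q$ be the law of the data in model $Q$ when $x(1)$ has its law under $P_0$. The event $x(t)\in Q^\pm$ requires $|Z_1(t-1)|$ to lie in an interval of length $\gamma$. Hence the two stationary laws of $x(1)$ differ by at most $q\gamma$ in total variation, and $P_Q$ is within $q\gamma=o(1)$ of the stationary law of the data.

*Step 2: the alternatives cannot be detected.* We use the second moment method; see Ingster and Suslina (2003). Let $b\in[0,a]$ be the perturbation at $x(t)$. Given the past and $Z_1(t)$, the variable $\eta_2(t)/h_2^{1/2}(x(t))$, with $h_2$ from Example 1, has law $N(\kappa Z_1,\tau^2)$ under $P_0$ and $N(e^b\kappa Z_1,e^{2b}\tau^2)$ under $P_Q$. A Gaussian integration, followed by integration over $Z_1(t)$, shows that the conditional second moment of the one-step likelihood ratio is
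$$\big(1-(e^{2b}-1)^2\big)^{-1/2}\Big(1-\frac{2\kappa^2(e^b-1)^2}{\tau^2(2-e^{2b})}\Big)^{-1/2}\le\exp(Ca^2/\tau^2).$$
The one-step ratio equals one unless $x(t)\in Q^\pm$.

Let $\mathcal L_Q$ be the product of these ratios over the first $n_*=\lceil24qT\gamma^d\rceil$ visits to $Q^\pm$ up to time $T$, or over all visits if there are fewer. Then $E_0\mathcal L_Q=1$, and (4.1) gives $E_0\mathcal L_Q^2\le T^{C\varepsilon^2}$. For $Q\ne Q'$, at most one of the two ratios differs from one at any time, so $E_0\mathcal L_Q\mathcal L_{Q'}=1$. The average of the $\mathcal L_Q$ over $\mathcal Q$ thus has variance at most $2T^{C\varepsilon^2-d/(2k+2d)}$. This tends to zero for small $\varepsilon$.

Under $P_0$, the number of visits to $Q^\pm$ in one residue class modulo $2q$ is binomial with mean at most $2T\gamma^d$. By Chernoff's bound, it exceeds $12T\gamma^d$ with probability at most $2^{-12T\gamma^d}\le T^{-8}$. So with probability tending to one, $\mathcal L_Q=dP_Q/dP_0$ for all $Q\in\mathcal Q$. The uniform mixture $\bar P$ of the $P_Q$ therefore satisfies $d\bar P/dP_0\to1$ in $P_0$-probability. Hence $\operatorname{TV}(\bar P,P_0)\to0$, uniformly in $v$.

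*Step 3: the risks are separated.* Let $w_Q$ be the unit vector proportional to $(h_2^{1/2}(z_Q)(\tau-\kappa),1,0,\dots,0)'$. If the perturbation at $z_Q$ is $b$, then
$$\sigma(z_Q,w_Q)=c_Q\sqrt{\big(\tau+(e^b-1)\kappa\big)^2+e^{2b}\tau^2},\qquad \tfrac18\le c_Q\le\tfrac14 ,$$
where $c_Q$ does not depend on $b$. For $b=0$ this equals $\sqrt2c_Q\tau$. For $b=a$ it is at least $c_Q(2\tau+a\kappa)/\sqrt2$. The two values differ by at least $a/16$, and both lie in $[v/16,v]$ for small $\varepsilon$.

Let $G$ be the event that $|\tilde\sigma(z_Q,w_Q)-\sigma_0(z_Q,w_Q)|<a/32$ for all $Q\in\mathcal Q$. An error of at least $a/32$ occurs on $G^c$ under $P_0$, and on $G$ under every model $Q$. Moreover,
$$P_0(E_T(\delta_0)\cap G^c)+\bar P(E_T(\delta_0)\cap G)\ge P_0(E_T(\delta_0))-\operatorname{TV}(\bar P,P_0).\tag{4.2}$$
The right side tends to one, and $a\ge\varepsilon(v^2\ell)^{s/(2s+d)}$. This proves the bound for the first term of $\psi_T$.

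*Step 4: a rare large shock.* We adapt the usual lower bound for heavy-tailed means; see Devroye et al. (2016). Let $\zeta(t)$ be i.i.d. and independent of the $Z(t)$, equal to $T^{1/p}$ with probability $1/(10T)$ and to 1 otherwise. Put $\mu=(E\zeta^2)^{1/2}$, so that $cT^{2/p-1}\le\mu-1\le\frac1{10}$.

In Example 1, replace $\epsilon$ by $\zeta\epsilon/\mu$ and each $h_i$ by $\mu^2h_i$. The matrix $R$ is unchanged, $A$ remains nilpotent, and $E\zeta^p\le1.1$. So (i) and (A.1)–(A.5) hold with fixed $L_0$ and $\Lambda_0$.

The stationary data are the same as under $P_0$ unless $\zeta(t)\ne1$ for some $1-2q\le t\le T$. The total variation distance is therefore at most $\frac1{10}+o(1)$. Every risk, however, is multiplied by $\mu$. At any one pair $(z_Q,w_Q)$, the two risks lie in $[v/16,v]$ and differ by at least $cvT^{2/p-1}$. The argument leading to (4.2), now with a single alternative, proves the bound for the third term. ■

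Given an estimator $\tilde M$, take $v=1$ and $\tilde\sigma=(w'\tilde Mw)_+^{1/2}$. Since $\|\tilde M-M\|\ge\sigma|\tilde\sigma-\sigma|$, the rate in (3.10) is also optimal. We conclude with the degree of collinearity at which relative accuracy for all portfolios is lost.

**Corollary 2**
*In the setting of this chapter, let $L\ge L_0$, $\Lambda\ge\Lambda_0$, $0<\delta\le\delta_0$ and $0<\lambda_T\le1$. Consider the processes satisfying (B.1)–(B.4) with $\lambda_{\min}(R)\ge\lambda_T$. An estimator such that, for every $\varepsilon>0$,*
$$P\Big(E_T(\delta)\ \text{ and }\ \sup_{x\in\mathcal X,\,|w|=1}\Big|\frac{\tilde\sigma(x,w)}{\sigma(x,w)}-1\Big|>\varepsilon\Big)\to0$$
*uniformly over these processes exists if and only if $\lambda_T\,(T/\log T)^{2s/d}\to\infty$.*

**Proof:**
We have $\sigma\ge e^{-L}\lambda_T^{1/2}$. Sufficiency follows on dividing (3.9) by $\sigma$ and taking $z=T^{1/2-1/p}$. Conversely, suppose that $\lambda_T\le C\ell^{2s/d}$ along a subsequence. Apply Theorem 3 with $v=\max\{1,\sqrt{8C}\}\,\ell^{s/d}$. Then $\lambda_{\min}(R)\ge\lambda_T$, while $\psi_T(v)/v$ is bounded away from zero. ■
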